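\documentclass[twoside, onecolumn, 10pt]{article}
\usepackage{latexsym,amssymb,amsmath,mathrsfs}
\newcommand{\R}{{\mathscr R}}
\newcommand{\N}{{\mathscr N}}
\newcommand{\C}{{\mathbb C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE An elementary solution of three linear matrix inequalities in the L\"owner partial ordering}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract.}
We give short, self-contained proofs of Tian's solvability criteria and general solutions for the complex matrix inequalities
$$
AXB \succcurlyeq C \,(\succ C), \quad AXA^* \succcurlyeq B \,(\succ B), \quad AX+(AX)^* \succcurlyeq B \,(\succ B),
$$
where the right-hand sides are Hermitian, and so is $X$ in the second pair. For $AXB\succcurlyeq C$, a single orthogonal projector yields both the necessary conditions and the form of every solution. The stated criterion for $AXB\succ C$ in Tian's paper omits a range condition that its proof uses. We restore this condition and show by an example that it is needed.

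\section{Introduction}

The following notation is used:
\begin{enumerate}
\item[] $\C^{m\times n}$ is the space of complex $m\times n$ matrices, and $\C^m_{\rm H}$ and $\C^m_{\rm SH}$ consist of the Hermitian and the skew-Hermitian matrices of order $m$;

\item[] $A^*$, $A^\dag$, $r(A)$, $\R(A)$ and $\N(A)$ are the adjoint, Moore--Penrose inverse, rank, range and null space of $A$;

\item[] $E_A=I_m-AA^\dag$ and $F_A=I_n-A^\dag A$ for $A\in\C^{m\times n}$;

\item[] $i_+(H)$ and $i_-(H)$ count the positive and the negative eigenvalues of a Hermitian $H$, with multiplicity;

\item[] $H\succcurlyeq K$ ($H\succ K$) says that $H$ and $K$ are Hermitian and $H-K$ is positive semi-definite (positive definite).
\end{enumerate}
We are concerned with the following question.

\medskip

\noindent {\bf Problem.} \ Decide when the linear matrix inequalities
\begin{align}
& AXB\succcurlyeq C \ (\succ C), \label{p1}\\
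& AXA^*\succcurlyeq B \ (\succ B), \quad X=X^*, \label{p2}\\
& AX+(AX)^*\succcurlyeq B \ (\succ B) \label{p3}
\end{align}
have a solution $X$, and describe all solutions.

\medskip

These inequalities were studied with generalized inverses by Tian and von Rosen \cite{TR}. Solutions of (\ref{p3}) were given in \cite{T11} and of (\ref{p2}) in \cite{T13b}, and Tian \cite{T13} treats all three. We take Theorem 3.1 of \cite{T13}, which solves (\ref{p1}), as its main theorem. The proof there writes $AXB=C+YY^*$ and eliminates $X$ by Penrose's theorem \cite{Pen}. It then solves the remaining quadratic equation for $YY^*$ by the theorem of Khatri and Mitra \cite{KM} on positive semi-definite solutions of linear equations. The strict inequality is handled with the rank expansion formulas of Marsaglia and Styan \cite{MS}. The same route is followed for (\ref{p2}) in \cite{T13b,T13}.

We keep Tian's factorization $AXB-C=YY^*$, but do not solve for $Y$. We take any factor $Y$ and split it by one orthogonal projector. The two pieces turn out to be the fixed term and the free term of the general solution, and the necessary conditions appear in the same computation. The converse is a substitution. The strict inequality depends only on whether one explicit subspace is zero. Neither the Khatri--Mitra theorem nor the rank expansion formulas are invoked, and the case of Penrose's theorem that we need is proved in three sentences.

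The splitting is a classical device. It is the Gram matrix argument for the matrix Cauchy--Schwarz inequality, or equivalently for the positivity of the generalized Schur complement of a positive semi-definite matrix (see Albert \cite{Al} for that result). Here it does the work of the Khatri--Mitra theorem, whose least solution is the matrix case of Krein's smallest positive extension \cite{Kr}. The solution formulas below are Tian's. Our contribution is their direct derivation and one correction: as stated, the criterion for $AXB\succ C$ in \cite[Theorem 3.1(b)]{T13} is not sufficient (Example \ref{ex}). We prove it with the range condition that the argument in \cite{T13} assumes but the statement leaves out.

Section 2 contains the elementary facts that we use. The main theorem is proved in Section 3. Sections 4 and 5 solve (\ref{p2}) and (\ref{p3}), and Section 6 comments on the reversed inequalities. The formulas in \cite{T13} for extremal ranks and inertias over the solution sets, including its Theorem 5.1(c)--(g), are not treated here.

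\section{Preliminaries}

We use some textbook consequences of the singular value and spectral decompositions; see \cite{BG}. The matrices $AA^\dag$, $A^\dag A$, $E_A$ and $F_A$ are the orthogonal projectors onto $\R(A)$, $\R(A^*)$, $\N(A^*)$ and $\N(A)$, respectively. Every matrix $Z$ satisfies
\begin{equation}
\R(ZZ^*)=\R(Z), \qquad Z(Z^*Z)^\dag Z^*=ZZ^\dag .
\label{gram}
\end{equation}
Also $(-G)^\dag=-G^\dag$, and $G\preccurlyeq0$ implies $G^\dag\preccurlyeq0$. Each $P\succcurlyeq0$ has a square root $P^{1/2}\succcurlyeq0$.

The first lemma is Penrose's theorem for a Hermitian right-hand side.

\begin{lemma}[\cite{Pen}]\label{L1}
Let $A\in\C^{m\times p}$, $B\in\C^{q\times m}$ and $H\in\C^m_{\rm H}$, and let $M$ be a matrix with $\R(M)=\N(A^*)+\N(B)$. Then $AXB=H$ is solvable if and only if $HM=0$, and its solutions are then
\begin{equation}
X=A^\dag HB^\dag+W-A^\dag AWBB^\dag, \qquad W\in\C^{p\times q}.
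\label{pen}
\end{equation}
\end{lemma}

\noindent {\bf Proof.} \ If $H=AXB=B^*X^*A^*$, then $H$ vanishes on $\N(B)$ and on $\N(A^*)$, so $HM=0$. If $HM=0$, then $HF_B=0$ and $E_AH=(HE_A)^*=0$, so (\ref{pen}) gives $AXB=AA^\dag HB^\dag B=H$. Any given solution $X$ is obtained from (\ref{pen}) with $W=X$. \qquad $\Box$

\medskip

The second lemma is needed only in Sections 4 and 5. Its parts are taken from \cite{TL} and \cite{T10}, and both follow from one identity.

\begin{lemma}\label{L2}
Let $A\in\C^{m\times n}$ and $H\in\C^m_{\rm H}$, and put $\widehat A=I_m+E_A=2I_m-AA^\dag$.
\begin{enumerate}
\item[{\rm(a)}] The equation $AX+(AX)^*=H$ is solvable if and only if $E_AHE_A=0$, and its solutions are then
$$
X=\tfrac12A^\dag H\widehat A+VA^*+F_AW, \qquad V\in\C^n_{\rm SH}, \ \ W\in\C^{n\times m}.
$$
\item[{\rm(b)}] $i_\pm\!\begin{bmatrix}H&A\\A^*&0\end{bmatrix}=r(A)+i_\pm(E_AHE_A)$.
\end{enumerate}
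\end{lemma}

\noindent {\bf Proof.} \ Let $X_0=\frac12A^\dag H\widehat A$. Then $AX_0=\frac12(I_m-E_A)H(I_m+E_A)$, so
\begin{equation}
AX_0+(AX_0)^*=H-E_AHE_A.
\label{x0}
\end{equation}

(a) The condition is necessary because $E_AA=0$. When it holds, (\ref{x0}) shows that $X_0+T$ is a solution exactly when $AT$ is skew-Hermitian. This is so for $T=VA^*+F_AW$. Conversely, let $AT$ be skew-Hermitian. Then $V=A^\dag(AT)(A^\dag)^*$ is skew-Hermitian and $ATE_A=-T^*A^*E_A=0$. Hence $VA^*=A^\dag ATAA^\dag=A^\dag AT$, and $T=VA^*+F_AT$.

(b) By (\ref{x0}),
$$
\begin{bmatrix}I_m&-X_0^*\\0&I_n\end{bmatrix}
\begin{bmatrix}H&A\\A^*&0\end{bmatrix}
\begin{bmatrix}I_m&0\\-X_0&I_n\end{bmatrix}
=\begin{bmatrix}E_AHE_A&0\\0&0\end{bmatrix}
+\begin{bmatrix}0&A\\A^*&0\end{bmatrix}.
$$
The two Hermitian summands have orthogonal ranges, so their inertias add. The nonzero eigenvalues of the second are $\pm\sigma$, where $\sigma$ runs over the $r(A)$ nonzero singular values of $A$. Sylvester's law of inertia now gives (b). \qquad $\Box$

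\section{General solution of $AXB\succcurlyeq(\succ)\,C$}

In \cite{T13} the matrix $M$ below is $[\,E_A,\,F_B\,]$. We allow any matrix with the same range, which will be convenient in Section 4.

\begin{theorem}\label{main}
Let $A\in\C^{m\times p}$, $B\in\C^{q\times m}$ and $C\in\C^m_{\rm H}$. Let $M$ be any matrix with $\R(M)=\N(A^*)+\N(B)$, for instance $M=[\,E_A,\,F_B\,]$.
\begin{enumerate}
\item[{\rm(a)}] The inequality
\begin{equation}
AXB\succcurlyeq C
\label{ineq}
\end{equation}
has a solution $X\in\C^{p\times q}$ if and only if
\begin{equation}
M^*CM\preccurlyeq0 \quad\mbox{and}\quad \R(M^*CM)=\R(M^*C).
\label{cond}
\end{equation}
Its solutions and the corresponding products are then
\begin{align}
X&=A^\dag CB^\dag-A^\dag CM(M^*CM)^\dag M^*CB^\dag+A^\dag E_MUU^*E_MB^\dag+W-A^\dag AWBB^\dag,
\label{sol}\\
AXB&=C-CM(M^*CM)^\dag M^*C+E_MUU^*E_M,
\label{val}
\end{align}
with arbitrary $U\in\C^{m\times m}$ and $W\in\C^{p\times q}$.

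\item[{\rm(b)}] These three conditions are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $AXB\succ C$ for some $X\in\C^{p\times q}$;
\item[{\rm(ii)}] {\rm(\ref{cond})} holds and $r\!\begin{bmatrix}A&0&C\\0&B^*&C\end{bmatrix}=m+r[\,A,\,B^*\,]$;
\item[{\rm(iii)}] $M^*CM\preccurlyeq0$ and $r(M^*CM)=r(M)$.
\end{enumerate}
When they hold, the solutions of $AXB\succ C$ are the matrices {\rm(\ref{sol})} with $r[\,CM,\,E_MU\,]=m$ and $W$ arbitrary.
\end{enumerate}
\end{theorem}

\noindent {\bf Proof.} \ Write $G=M^*CM$.

(a) Let $X$ satisfy (\ref{ineq}), and factor $AXB-C=YY^*$ with $Y\in\C^{m\times m}$. Since $AXB$ is Hermitian, $AXBM=0$ by Lemma \ref{L1}. Put
$$
Z=Y^*M, \qquad U=YE_Z.
$$
Then
\begin{equation}
CM=-YZ, \qquad G=-Z^*Z, \qquad M^*U=Z^*E_Z=0.
\label{three}
\end{equation}
The first two equalities give $G\preccurlyeq0$ and $\R(M^*C)\subseteq\R(Z^*)=\R(G)\subseteq\R(M^*C)$, which is (\ref{cond}). The third gives $U=E_MU$. Inserting $I_m=Z(Z^*Z)^\dag Z^*+E_Z$ between $Y$ and $Y^*$, we get
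\begin{equation}
AXB-C=YZ(Z^*Z)^\dag(YZ)^*+UU^*=-CMG^\dag M^*C+E_MUU^*E_M.
\label{split}
\end{equation}
This is (\ref{val}), and Lemma \ref{L1} turns it into (\ref{sol}).

Conversely, assume (\ref{cond}), take any $U$, and let $H$ be the right-hand side of (\ref{val}). Then $H\succcurlyeq C$ because $G^\dag\preccurlyeq0$. The range condition says that $GG^\dag M^*C=M^*C$, or $CMG^\dag G=CM$ after taking adjoints. Together with $E_MM=0$ this gives $HM=0$. By Lemma \ref{L1}, every $X$ in (\ref{sol}) satisfies $AXB=H\succcurlyeq C$.

(b) Each of the three conditions implies (\ref{cond}): for (i) use (a), and for (iii) use $r(G)\leqslant r(M^*C)\leqslant r(M)$. So assume (\ref{cond}). We show that each condition then says that the subspace
$$
L=\R(M)\cap\N(C)
$$
is zero. For (iii) this follows from $r(G)=r(CM)=r(M)-\dim L$.

For (i), let $D=AXB-C\succcurlyeq0$ be given by (\ref{val}). Then $\R(D)\subseteq\R[\,CM,\,E_MU\,]$. The reverse inclusion holds as well, because $CM=-DM$ and $(E_MU)(E_MU)^*=D+CMG^\dag M^*C$. Thus $D\succ0$ exactly when $r[\,CM,\,E_MU\,]=m$, which proves the last assertion. This rank is largest for $U=I_m$. The vectors orthogonal to $\R[\,CM,\,E_M\,]$ are the vectors $Mz$ with $Gz=0$, and they form $L$ because $\N(G)=\N(CM)$ by (\ref{cond}). Hence (i) holds if and only if $L=\{0\}$.

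For (ii), call its $2m$-row block matrix $K$. The space $\N(K^*)$ consists of the pairs $(u,v)\in\N(A^*)\times\N(B)$ with $C(u+v)=0$. The map $(u,v)\mapsto u+v$ sends it onto $L$, with kernel $\{(u,-u):u\in\N(A^*)\cap\N(B)\}$. Therefore
$$
2m-r(K)=\dim L+m-r[\,A,\,B^*\,],
$$
and (ii) holds if and only if $L=\{0\}$. \qquad $\Box$

\medskip

With $M=[\,E_A,\,F_B\,]$, part (a) is exactly \cite[Theorem 3.1(a)]{T13}. The statement of \cite[Theorem 3.1(b)]{T13} has only $M^*CM\preccurlyeq0$ where (ii) has (\ref{cond}), although its proof proceeds under all of (\ref{cond}). The range condition cannot be dropped.

\begin{example}\label{ex}
{\rm Let $m=2$, $A=B^*=\begin{bmatrix}1\\0\end{bmatrix}$, $C=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $M=[\,E_A,\,F_B\,]$. Then $E_A=F_B={\rm diag}(0,1)$, so $M^*CM=0$, and
$$
r\!\begin{bmatrix}A&0&C\\0&B^*&C\end{bmatrix}
=r\!\begin{bmatrix}1&0&0&1\\0&0&1&0\\0&1&0&1\\0&0&1&0\end{bmatrix}
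=3=m+r[\,A,\,B^*\,].
$$
However, $AxB-C=\begin{bmatrix}x&-1\\-1&0\end{bmatrix}$ has determinant $-1$ for every scalar $x$. So even $AXB\succcurlyeq C$ has no solution.}
\end{example}

\section{General Hermitian solution of $AXA^*\succcurlyeq(\succ)\,B$}

The next result is \cite[Theorem 4.1(a),(b)]{T13}. It follows from Theorem \ref{main} by a change of parameter.

\begin{theorem}\label{second}
Let $A\in\C^{m\times n}$ and $B\in\C^m_{\rm H}$, and put $N=\begin{bmatrix}B&A\\A^*&0\end{bmatrix}$.
\begin{enumerate}
\item[{\rm(a)}] These three conditions are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $AXA^*\succcurlyeq B$ for some $X\in\C^n_{\rm H}$;
\item[{\rm(ii)}] $E_ABE_A\preccurlyeq0$ and $\R(E_ABE_A)=\R(E_AB)$;
\item[{\rm(iii)}] $i_+(N)=r(A)$ and $i_-(N)=r[\,A,\,B\,]$.
\end{enumerate}
When they hold, put $S=B-BE_A(E_ABE_A)^\dag E_AB$. The Hermitian solutions and the corresponding products are
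\begin{align}
X&=A^\dag S(A^\dag)^*+UU^*+W-A^\dag AWA^\dag A, \label{sol2}\\
AXA^*&=S+AUU^*A^*, \label{val2}
\end{align}
with arbitrary $U\in\C^{n\times n}$ and $W\in\C^n_{\rm H}$.

\item[{\rm(b)}] The inequality $AXA^*\succ B$ has a Hermitian solution if and only if $E_ABE_A\preccurlyeq0$ and $r(E_ABE_A)=r(E_A)$. Its Hermitian solutions are then the matrices {\rm(\ref{sol2})} with $r[\,BE_A,\,AU\,]=m$, and $U=I_n$ is admissible.
\end{enumerate}
\end{theorem}

\noindent {\bf Proof.} \ If $AXA^*$ is Hermitian, it is unchanged when $X$ is replaced by $(X+X^*)/2$. So requiring $X=X^*$ affects neither solvability nor the products that occur. Apply Theorem \ref{main} to the triple $(A,A^*,B)$ with $M=E_A$, for which $E_M=AA^\dag$. This gives (i)$\Leftrightarrow$(ii) and the criterion in (b). It also shows that the products are $S+AA^\dag VV^*AA^\dag$ with $V\in\C^{m\times m}$.

These are the matrices (\ref{val2}): given $V$ take $U=(A^\dag VV^*(A^\dag)^*)^{1/2}$, and given $U$ take $V=(AUU^*A^*)^{1/2}$. In both cases $\R(AA^\dag V)=\R(AU)$ by (\ref{gram}). The condition for strictness thus becomes $r[\,BE_A,\,AU\,]=m$, and this rank is largest for $U=I_n$.

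Since $S$ is itself one of the products, $AA^\dag SAA^\dag=S$, so (\ref{sol2}) implies (\ref{val2}). Conversely, a Hermitian $X$ satisfying (\ref{val2}) is given by (\ref{sol2}) with $W=X-UU^*$, because then $A^\dag AWA^\dag A=A^\dag(AWA^*)(A^\dag)^*=A^\dag S(A^\dag)^*$.

Finally, $\R[\,A,\,B\,]$ is the orthogonal sum of $\R(A)$ and $\R(E_AB)$. By Lemma \ref{L2}(b), condition (iii) therefore reads $i_+(E_ABE_A)=0$ and $i_-(E_ABE_A)=r(E_AB)$, which is (ii). \qquad $\Box$

\section{General solution of $AX+(AX)^*\succcurlyeq(\succ)\,B$}

The last result comes from \cite{T11} and is \cite[Theorem 5.1(a),(b)]{T13}. The proof in \cite{T13} quotes Baksalary's solution \cite{Ba} of a quadratic matrix equation. We again split a factor $Y$, after normalizing it by the polar decomposition.

\begin{theorem}\label{third}
Let $A\in\C^{m\times n}$ and $B\in\C^m_{\rm H}$, and put $J=-E_ABE_A$, $\widehat A=2I_m-AA^\dag$ and $N=\begin{bmatrix}B&A\\A^*&0\end{bmatrix}$.
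\begin{enumerate}
\item[{\rm(a)}] The inequality $AX+(AX)^*\succcurlyeq B$ has a solution $X\in\C^{n\times m}$ if and only if $J\succcurlyeq0$, or equivalently $i_+(N)=r(A)$. Its solutions and the corresponding sums are then
\begin{align}
&X=\tfrac12A^\dag\bigl[\,B+(AU+J^{1/2})(AU+J^{1/2})^*\,\bigr]\widehat A+VA^*+F_AW, \label{sol3}\\
&AX+(AX)^*=B+(AU+J^{1/2})(AU+J^{1/2})^*, \label{val3}
\end{align}
with arbitrary $U,W\in\C^{n\times m}$ and $V\in\C^n_{\rm SH}$.

\item[{\rm(b)}] The inequality $AX+(AX)^*\succ B$ has a solution if and only if $J\succcurlyeq0$ and $\R(J)=\R(E_A)$, or equivalently $i_-(N)=m$. Its solutions are then the matrices {\rm(\ref{sol3})} with $r(AU+J^{1/2})=m$, and $U=A^*$ is admissible.
\end{enumerate}
\end{theorem}

\noindent {\bf Proof.} \ The conditions on $N$ are equivalent to those on $J$ by Lemma \ref{L2}(b) and the inclusion $\R(J)\subseteq\R(E_A)$.

(a) Let $AX+(AX)^*-B=YY^*$ with $Y\in\C^{m\times m}$. Multiplying by $E_A$ on both sides gives $J=(E_AY)(E_AY)^*\succcurlyeq0$. By the polar decomposition, $E_AY=J^{1/2}Q$ with $Q$ unitary. Replacing $Y$ by $YQ^*$, we may assume that $E_AY=J^{1/2}$. Then
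$$
Y=AA^\dag Y+E_AY=AU+J^{1/2}, \qquad U=A^\dag Y.
$$
This gives (\ref{val3}), and Lemma \ref{L2}(a) gives (\ref{sol3}).

Conversely, let $J\succcurlyeq0$. Since $\R(J^{1/2})=\R(J)\subseteq\R(E_A)$, every $U$ satisfies
\begin{equation}
E_A(AU+J^{1/2})=J^{1/2}.
\label{half}
\end{equation}
Hence the right-hand side $H$ of (\ref{val3}) has $E_AHE_A=-J+J=0$. By Lemma \ref{L2}(a), every $X$ in (\ref{sol3}) satisfies (\ref{val3}) and is a solution.

(b) By (\ref{val3}), a solution is strict exactly when $AU+J^{1/2}$ is nonsingular. In that case (\ref{half}) gives $\R(J)=\R(E_A)$. Conversely, if $J\succcurlyeq0$ and $\R(J)=\R(E_A)$, then $AA^*$ and $J^{1/2}$ are positive semi-definite with orthogonal complementary ranges, so $AA^*+J^{1/2}\succ0$. \qquad $\Box$

\section{Concluding remarks}

The proof of Theorem \ref{main} also inverts Tian's parametrization. A given solution $X$ of $AXB\succcurlyeq C$ is produced by (\ref{sol}) from the parameters
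$$
W=X, \qquad U=YE_{YM}, \qquad \mbox{where } Y=(AXB-C)^{1/2}.
$$

The inequalities with $\preccurlyeq$ and $\prec$ follow from the three theorems on replacing $X$ and the right-hand side by their negatives. In particular, $AXB\prec C$ is solvable if and only if $M^*CM\succcurlyeq0$ and $r(M^*CM)=r(M)$. The criterion in \cite[Corollary 3.2(b)]{T13} needs the same range condition as Theorem \ref{main}(b), as Example \ref{ex} shows with $-C$ in place of $C$. The sign change also shows that parts (c)(iii) and (d) of \cite[Theorem 4.1]{T13} should read $i_-(N)=r(A)$ and $E_ABE_A\succcurlyeq0$, in place of $i_-(N)=r(B)$ and $E_ABE_A\preccurlyeq0$.

\end{document}
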